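# Sharp Data-Dependent Complexity of FISTA Residuals for Ellipsoid Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

A first-order method used for classification can be stopped once its iterates yield a classifier. For the ellipsoid separation problem (ESP), Hough and Vavasis proved that the FISTA residual gives a separating hyperplane after $\mathcal O(\delta^{-2})$ iterations, where $\delta$ is the distance between the convex hulls of the two classes. They later proved that a weighted average of all past residuals needs only $\mathcal O(\delta^{-1})$ iterations. We ask whether the averaging is necessary, and how far back it must reach. For a bounded number of ellipsoids, we determine the worst case up to constant factors. The residual first separates after $\Theta(\delta^{-4/3})$ iterations, but it separates permanently only after $\Theta(\delta^{-2})$ iterations. With an averaging window of length $m$, these times become $\Theta(\delta^{-1}+\min\{\delta^{-4/3},\delta^{-2}/m\})$ and $\Theta(\delta^{-1}+\delta^{-2}/m)$. The lower bound on the first time uses four ellipsoids in $\mathbb R^9$, and it holds for every choice of averaging weights and hyperplane offset. In these instances, a nearly conserved angular momentum keeps the iterates in orbit around the apex of a second-order cone.

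## 1 Introduction

In robust binary classification, each observation is replaced by an ellipsoid of possible locations, and a classifier must be correct on all of them [12]. This leads to the ellipsoid separation problem (ESP): find a hyperplane that strictly separates two finite families of ellipsoids. A candidate hyperplane is cheap to verify, so an iterative method can test one at every iteration and stop at the first success. The relevant measure of complexity is then the time of that success, expressed in terms of the margin $\delta$ between the classes.

Hough and Vavasis [4] proposed such a method. They apply FISTA [2] to a cone-constrained least-squares problem and read a hyperplane from the current residual. They prove that the test succeeds at every iteration beyond $\mathcal O(\delta^{-2})$. In [5] they replace the current residual by a weighted average of the entire history, and the bound improves to $\mathcal O(\delta^{-1})$. The FISTA iterates are identical in the two methods. It is therefore natural to ask whether the gap is real: *how many iterations does the residual itself need, and how much of the past must be averaged to do better?*

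We answer both questions. The answer depends on whether one wants the first iteration at which the test succeeds or the iteration from which it always succeeds. The table gives the worst cases for a bounded number of ellipsoids when at most $m$ recent residuals are averaged. The first row is the method of [4].

| Window length | First separator | Permanent separator |
|---|---|---|
| $m=1$ | $\Theta(\delta^{-4/3})$ | $\Theta(\delta^{-2})$ |
| $1\le m\le\delta^{-2/3}$ | $\Theta(\delta^{-4/3})$ | $\Theta(\delta^{-2}/m)$ |
| $\delta^{-2/3}\le m\le\delta^{-1}$ | $\Theta(\delta^{-2}/m)$ | $\Theta(\delta^{-2}/m)$ |
| $m\ge\delta^{-1}$ | $\Theta(\delta^{-1})$ | $\Theta(\delta^{-1})$ |

The use of infeasibility certificates to solve the ESP was studied by Jiang, Moursi, and Vavasis [7]. For point data, accelerated methods with iteration count nearly linear in $\delta^{-1}$ include those of Soheili and Peña [13] and Ji, Srebro, and Telgarsky [6]. Our upper bounds combine the telescoping argument of [5] with a known phenomenon, the $k^{-3/2}$ decay of the smallest gradient along an accelerated method. Versions of this rate are due to Monteiro and Svaiter [10], Kim and Fessler [8], and Li, Shi, and Yuan [9]. Du [3] proved that the Kim–Fessler bound is exact at the extrapolated points, using specially designed smooth functions whose dimension grows with the horizon. That construction does not give a lower bound here. In the ESP the objective, cone, starting point, and step size are all prescribed, and a large gradient does not by itself prevent separation.

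Our main lower bound works by delaying the identification of an active constraint, an effect of acceleration discussed by Bareilles and Iutzeler [1]. It uses a discrete analogue of the weighted angular momentum $t^3x\wedge\dot x$, which is conserved by the differential equation of Su, Boyd, and Candès [14] in a radial potential. We do not claim this conservation law as new. To our knowledge it also underlies Ryu's trajectory of infinite length [11].

Section 2 sets up the problem, states the main theorem, and proves the upper bounds. Section 3 proves the lower bound for the first separator, and Section 4 proves the one for the permanent separator. Two supporting proofs are in the appendix.

The contributions are threefold. First, the method of [4] stops polynomially sooner than was known, and we find its exact exponent. Second, averaging is necessary to reach the rate of [5]: no choice of weights on a window shorter than $\delta^{-2/3}$ improves the exponent $4/3$. Third, the bound of [4] is sharp as a statement about permanent separation, and the bound of [5] is sharp among all convex combinations of FISTA residuals.

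## 2 Ellipsoid separation

### 2.1 The problem and the stopping test

We follow the formulation of [4]. The data are ellipsoids in $\mathbb R^d$,

$$C_i=\{c_i+A_ip:\|p\|\le1\}\quad(i\le j),\qquad D_i=\{d_i+B_iq:\|q\|\le1\}\quad(i\le l),$$

with nonsingular $A_i,B_i$, scaled so that

$$\max_i\{\|c_i\|,\|A_i\|,\|d_i\|,\|B_i\|\}=1.\tag{1}$$

The variable $x$ consists of blocks $(\lambda_i,p_i)$ and $(\mu_i,q_i)$. Let $\mathcal C$ be the self-dual cone given by $\|p_i\|\le\lambda_i$ and $\|q_i\|\le\mu_i$. Put $b=(1,1,0)$ and

$$\mathcal Ax=\Big(\sum_i\lambda_i,\ \sum_i\mu_i,\ u(x)\Big),\qquad u(x)=\sum_i(\lambda_ic_i+A_ip_i)-\sum_i(\mu_id_i-B_iq_i).$$

The difference of the two convex hulls is

$$\mathcal Z=\operatorname{conv}\bigcup_iC_i-\operatorname{conv}\bigcup_iD_i=\Big\{u(x):x\in\mathcal C,\ \sum_i\lambda_i=\sum_i\mu_i=1\Big\}.$$

As in [5], the *margin* is $\delta=\operatorname{dist}(0,\mathcal Z)$, and we assume $\delta>0$.

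We say that $v=(s,t,w)\in\mathbb R^{2+d}$ *passes* if $w^Tz<(t-s)/2$ on every $C_i$ and $w^Tz>(t-s)/2$ on every $D_i$. Such a vector triggers the stopping test of [4, 5]. We say that $v$ is *blocked* if $z\mapsto w^Tz$ takes both signs on $\mathcal Z$. In that case no hyperplane with normal $w$ separates the classes, whatever its offset and orientation.

### 2.2 FISTA and its residuals

Let $f(x)=\frac12\|\mathcal Ax-b\|^2$, $L=\|\mathcal A\|^2$, and $T(x)=x-\nabla f(x)/L$. By (1), $1\le L\le3(j+l)$. Define

$$\theta_{-1}=0,\qquad\theta_k=\tfrac12\Big(1+\sqrt{1+4\theta_{k-1}^2}\Big)\quad(k\ge0),\qquad\beta_k=\frac{\theta_{k-1}-1}{\theta_k}\quad(k\ge1).$$

For any sequence $(a_k)$, write $\hat a_k=a_k+\beta_k(a_k-a_{k-1})$. The FISTA iterates and residuals are

$$x_0=\hat x_0=0,\qquad x_{k+1}=\operatorname{proj}_{\mathcal C}T(\hat x_k),\qquad v_k=b-\mathcal Ax_k=(s_k,t_k,w_k).$$

For a window length $m\ge1$, let $I_k$ consist of the last $\min\{m,\lceil k/2\rceil\}$ elements of $\{1,\dots,k\}$, and put

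$$v_k^{(m)}=\frac1{\Theta_k}\sum_{i\in I_k}\theta_{i-1}v_i,\qquad\Theta_k=\sum_{i\in I_k}\theta_{i-1}.$$

In particular, $v_k^{(1)}=v_k$. Let $N_{\rm first}(m)$ be the least $k$ for which $v_k^{(m)}$ passes. Let $N_{\rm perm}(m)$ be the least $k$ such that $v_i^{(m)}$ passes for all $i\ge k$.

**Theorem 2.1.** *Fix an upper bound, at least four, on the number of ellipsoids. Over all such instances with margin at least $\delta$, in any dimension,*

$$\sup N_{\rm first}(m)=\Theta\Big(\frac1\delta+\min\Big\{\frac1{\delta^{4/3}},\frac1{m\delta^2}\Big\}\Big),\qquad\sup N_{\rm perm}(m)=\Theta\Big(\frac1\delta+\frac1{m\delta^2}\Big)$$

*as $\delta\to0$, uniformly in $m\ge1$.*

The proof is completed at the end of Section 4. We first collect the facts about FISTA that it needs.

The momentum parameters satisfy $\theta_k^2-\theta_k=\theta_{k-1}^2$ and $\frac12\le\theta_k-\theta_{k-1}\le1$. Hence $(k+2)/2\le\theta_k\le k+1$, $\beta_1=0$, $0\le\beta_k\le1$, and $\beta_k\ge1-4/(k+2)$. In particular $\beta_{i+r}r\ge r-4$. Induction on $r$ then gives, for $i\ge1$ and $a>0$,

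$$\Delta_i\ge0\ \text{ and }\ \Delta_{k+1}\ge\beta_k\Delta_k+a\ \ (i\le k<i+r)\quad\Longrightarrow\quad\Delta_{i+r}\ge ar/5.\tag{2}$$

Set $Q=LI-\mathcal A^T\mathcal A$, $z_0=0$, and, for $k\ge1$,

$$n_k=x_k-T(\hat x_{k-1}),\qquad g_k=Q(\hat x_{k-1}-x_k),\qquad z_k=x_{k-1}+\theta_{k-1}(x_k-x_{k-1}).$$

Moreau's decomposition and direct substitution give

$$n_k\in\mathcal C,\qquad n_k^Tx_k=0,\qquad-\mathcal A^Tv_k=\nabla f(x_k)=Ln_k+g_k,\qquad\theta_{k-1}g_k=Q(z_{k-1}-z_k).\tag{3}$$

Parts (i)–(iii) of the next lemma are the usual FISTA estimates [2], with the dissipation term retained. Part (iv) and the bound on the minimizer used in (iii) are from [4, 5].

**Lemma 2.1.**

(i) *For any $x^\circ\in\mathcal C$, the quantity $\mathcal E_k=\theta_{k-1}^2(f(x_k)-f(x^\circ))+\frac L2\|z_k-x^\circ\|^2$ satisfies $\mathcal E_{k+1}+\theta_k^2\|g_{k+1}\|^2/(2L)\le\mathcal E_k$. Also, $x_k\in\operatorname{conv}\{z_1,\dots,z_k\}$ for $k\ge1$.*

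(ii) *For $k\ge1$, $f(x_{k+1})+\frac L2\|x_{k+1}-x_k\|^2\le f(x_1)$.*

(iii) *A minimizer $\bar x$ of $f$ on $\mathcal C$ exists, and*

$$\|z_k-\bar x\|\le2,\qquad\|x_k\|\le4,\qquad\|x_{k+1}-x_k\|\le\frac8{k+2},\qquad\sum_{k\ge1}\theta_{k-1}^2\|g_k\|^2\le4L^2.$$

(iv) *For every $k$, $\|v_k\|\ge\delta/3$.*

*Proof.* See Appendix A. $\square$

### 2.3 Obtaining upper bounds on the number of iterations

**Lemma 2.2.** *A convex combination $v=\sum_{i\ge1}\pi_iv_i$ passes if*

$$2\sqrt2\,\Big\|\sum_i\pi_ig_i\Big\|+\sum_i\pi_ix_i^Tg_i<\frac{\delta^2}9.$$

*Proof.* Write $v=(s,t,w)$ and $g=\sum_i\pi_ig_i$. By (3) and self-duality, $v^T\mathcal Ax\le\|g\|\|x\|$ for all $x\in\mathcal C$. For $z\in C_i$ there is an $x\in\mathcal C$ with $\|x\|\le\sqrt2$ and $\mathcal Ax=(1,0,z)$. Thus $s+w^Tz\le\sqrt2\|g\|$. Likewise, $t-w^Tz\le\sqrt2\|g\|$ for $z\in D_i$.

It therefore suffices to show that $s+t>2\sqrt2\|g\|$. By (3),

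$$s+t=\sum_i\pi_ib^Tv_i=\sum_i\pi_i\big(\|v_i\|^2-x_i^Tg_i\big),$$

and the claim follows from Lemma 2.1(iv). $\square$

**Theorem 2.2.** *Let $\kappa=\|\mathcal A\|/\delta$. For every instance and every $m\ge1$:*

(i) *$N_{\rm first}(m)\le63\kappa^{4/3}$;*

(ii) *$v_k^{(m)}$ passes whenever $k\ge\max\{56\kappa,\ 1560\kappa^2/m\}$.*

*Proof.* (i) Suppose $v_k^{(m)}$ does not pass for $k=1,\dots,N$. Since $\kappa\ge1/2$, we may assume $N\ge1$. Lemma 2.2, $\|x_i\|\le4$, and $9(4+2\sqrt2)<62$ give

$$\sum_{i\in I_k}\theta_{i-1}\|g_i\|>\frac{\delta^2}{62}\Theta_k\qquad(k\le N).$$

Partition $\{1,\dots,N\}$ into windows $I_k$, working backward from $N$, and add these inequalities. Since $\sum_{i=1}^N\theta_{i-1}=\theta_{N-1}^2$, Cauchy–Schwarz and Lemma 2.1(iii) yield

$$\frac{\delta^2}{62}\cdot\frac{(N+1)^2}4<\sum_{i=1}^N\theta_{i-1}\|g_i\|\le2L\sqrt N.$$

Hence $(N+1)^{3/2}<496\kappa^2$, so $N+1<63\kappa^{4/3}$.

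(ii) Let $i_0=\min I_k>k/2$ and $\tilde z_i=z_i-\bar x$. By (3), the sum $\sum_{i\in I_k}\theta_{i-1}g_i$ telescopes and has norm at most $4L$. Summation by parts gives

$$\sum_{i\in I_k}\theta_{i-1}x_i^Tg_i=x_{i_0}^TQ\tilde z_{i_0-1}-x_k^TQ\tilde z_k+\sum_{i=i_0}^{k-1}(x_{i+1}-x_i)^TQ\tilde z_i\le2L(4+4+8).$$

Since $9(8\sqrt2+32)<390$, Lemma 2.2 applies once $\Theta_k\ge390\kappa^2$. This holds under the stated condition because $\Theta_k\ge\frac k4\min\{m,k/2\}$. $\square$

## 3 Delaying the first separator

**Theorem 3.1.** *There is a constant $\tau>0$ with the following property. For every sufficiently small $\epsilon>0$, there is an instance with $j=l=2$, $d=9$, and $\epsilon/2\le\delta\le2\epsilon$ on which every convex combination of $v_{k-m+1},\dots,v_k$ is blocked whenever*

$$1\le m\le k\le\tau\epsilon^{-4/3}\qquad\text{and}\qquad mk\le\tau\epsilon^{-2}.$$

In the instance below, three variables behave like a particle sliding under gravity inside a circular cone. A fourth variable pushes the particle sideways for a short time and then becomes zero. The residual records the acceleration of these variables, and as a result it is blocked unless the particle is at the apex. The sideways push gives the particle angular momentum, which keeps it away from the apex for order $\epsilon^{-4/3}$ iterations.

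**Remark 3.1.** Here and in Section 4 it suffices to use degenerate ellipsoids with $\epsilon/2<\delta<2\epsilon$. Padding the shape matrices with zero columns does not change the residuals. The margin, the support function of $\mathcal Z$, and any finite number of residuals depend continuously on the data. Being blocked is an open condition, and the set of convex weights is compact. We may therefore perturb the matrices to be nonsingular, and rescale by a factor close to one to restore (1), without affecting the conclusions.

### 3.1 Constructing the instance

Write the coordinates of $\xi\in\mathbb R^4$ as $\xi[0],\dots,\xi[3]$. Put $\xi^\perp=(\xi[1],\xi[2])$, $e=(1,0,0,1)$, and

$$\mathcal K=\{\xi:\|\xi^\perp\|\le\xi[0],\ \xi[3]\ge0\},\qquad W=\operatorname{diag}(\tfrac12,1,1,\tfrac12),\qquad\alpha=10^{-4}.$$

Let $\Lambda$ act on coordinates $0,1$ by $\begin{pmatrix}\cosh\varphi&\sinh\varphi\\\sinh\varphi&\cosh\varphi\end{pmatrix}$ and fix coordinates $2,3$. It is symmetric and maps $\mathcal K$ onto itself. Its role is to move the first iterate off the axis of the cone. Fix $\varphi\in(0,0.1]$ so small that

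$$(1-2\alpha)W\prec W':=(1-\alpha)\Lambda^{-1}W\Lambda^{-1}\prec W.$$

Define

$$G=\sqrt2\,(W-W')^{1/2}W^{-1},\qquad B=(I-\tfrac12GWG^T)^{1/2},\qquad P=GW\Lambda.$$

Then $0\prec G^TG\prec4\alpha W^{-1}$. Hence $P$ is invertible, $\|G\|\le0.03$, and $0.99I\preceq B\preceq I$.

Let $K_0$ be the absolute constant of Lemma 3.3 below. Fix, in this order,

$$h=17\|P^{-1}\|\ge17,\qquad\tau_1=\frac{\sqrt{\sinh\varphi}}{4h},\qquad H=\max\Big\{h,\ 2\cdot10^6,\ \frac{4K_0^2}{\tau_1^2}\Big\},\qquad\tau_0=\min\Big\{\tau_1,\frac1{4H}\Big\}.$$

Throughout this section $\epsilon$ is sufficiently small. Constants in $\mathcal O(\cdot)$ may depend on the numbers just fixed, but not on $\epsilon$, $k$, or $m$. Define

$$M\xi=(h\xi[0],\ \xi[1],\ \xi[2]-\xi[3],\ H\xi[3]),\qquad\sigma(\xi)=e^TM\xi=h\xi[0]+H\xi[3],$$

$$\Gamma(\xi)=M^T(M\xi+e)=\big(h+h^2\xi[0],\ \ \xi[1],\ \ \xi[2]-\xi[3],\ \ H+(H^2+1)\xi[3]-\xi[2]\big),$$

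and $\xi^*=\frac12\Lambda e=\frac12(\cosh\varphi,\sinh\varphi,0,1)$. For $\xi\in\mathcal K$,

$$\|\xi\|\le\sqrt2\,\sigma(\xi)/h,\qquad\xi^T\Gamma(\xi)\ge\sigma(\xi)+\sigma(\xi)^2/2.\tag{4}$$

Take $p_1\in\mathbb R^2$ and $p_2,q_2\in\mathbb R^4$. The ellipsoid $D_1$ is a point, so there is no $q_1$. Define the linear maps

$$Jx=(\lambda_1,p_1,\mu_1),\qquad Ex=\Big(\frac{\lambda_1-\lambda_2}2,\ p_1,\ \frac{\mu_1-\mu_2}2\Big),$$

$$Rx=GEx+B(p_2+q_2),\qquad Sx=M\Lambda Jx+(\lambda_1+\lambda_2)e.$$

The centers and shape matrices are determined by the columns of

$$u(x)=(\tilde u(x),\ \epsilon Sx)\in\mathbb R^8,\qquad\tilde u(x)=Rx-\frac{\epsilon^2}2(\lambda_1+\lambda_2)P\Gamma(\xi^*).\tag{5}$$

They all have norm at most one. To obtain equality in (1), give $D_2$ an additional unit semi-axis along a ninth coordinate. The corresponding variable remains zero, and neither $L$ nor $\delta$ changes, so we omit this coordinate below.

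Let $x^\circ$ be the point with $Jx^\circ=0$, $\lambda_2=\mu_2=1$, and $p_2=q_2=p^\circ$, where $p^\circ$ is chosen so that $\tilde u(x^\circ)=0$. Then $\|p^\circ\|\le0.02$, $x^\circ\in\mathcal C$, and $f(x^\circ)=\epsilon^2$. Replacing $p^\circ$ by $p^\circ+\frac12B^{-1}y$ shows that

$$(y,\epsilon e)\in\mathcal Z\quad\text{for all }\|y\|\le1.\tag{6}$$

Since $\|M\xi+e\|\ge\sqrt2$ on $\mathcal K$, the margin is $\delta=\sqrt2\,\epsilon$.

### 3.2 From the FISTA iterates to a motion in a cone

Let $Fx=(\lambda_1+\lambda_2,\ \mu_1+\mu_2,\ Rx)$. Since $EE^T=EJ^T=W$, the definitions give $FF^T=2I$ and $RJ^T\Lambda=P$. The orthogonal projector $\Pi=I-\frac12F^TF$ onto $\ker F$ satisfies $J\Pi J^T=W-\frac12WG^TGW=W'$. Also, $\mathcal A^T\mathcal A=F^TF+\mathcal O(\epsilon^2)$. Therefore

$$\Lambda J\Pi J^T\Lambda=(1-\alpha)W,\qquad2\le L=2+\mathcal O(\epsilon^2),\qquad Q=2\Pi+\mathcal O(\epsilon^2).\tag{7}$$

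Both $R$ and $\Pi$ annihilate the first two columns of $F^T$, and $\Pi R^T=0$. Hence

$$R\nabla f(x)=2\tilde u(x)+\epsilon^2PM^TSx,\qquad\Pi\nabla f(x)=\epsilon^2\Pi J^T\Lambda M^TSx.\tag{8}$$

In the first iterate, all $\lambda_i,\mu_i$ equal $1/L$ and the other variables vanish. Thus $n_1=0$ and $f(x_1)=\mathcal O(\epsilon^2)$. By Lemma 2.1(ii) and (iii), for $k\ge1$,

$$\|v_k\|=\mathcal O(\epsilon),\qquad\|x_{k+1}-x_k\|+\|x_{k+1}-\hat x_k\|=\mathcal O(\min\{\epsilon,1/k\}).\tag{9}$$

Define

$$\xi_k=\Lambda Jx_k,\qquad\nu_k=\Lambda^{-1}Jn_k,\qquad\eta_k=\Lambda JT(x_k).$$

Complementarity in (3) holds block by block, so $\xi_k,\nu_k\in\mathcal K$ and $\xi_k^T\nu_k=0$. Moreover, $\xi_1=\xi^*+\mathcal O(\epsilon^2)$ and $\eta_1=\xi^*+\mathcal O(\epsilon)$. In the rest of this section, iteration indices are at most $\epsilon^{-3/2}$.

**Lemma 3.1.** *For $k\ge1$, we have $\|\xi_k\|\le2$, $\xi_k=\mathcal O((\epsilon k)^{-2})$, and $\nu_k=\mathcal O(1/k)$. Furthermore,*

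$$2\tilde u(x_k)=P\big(L\nu_k-\epsilon^2\Gamma(\xi_k)\big)+\mathcal O(\epsilon^3),\tag{10}$$

$$\xi_{k+1}=\hat\eta_k+\Lambda^2\nu_{k+1},\tag{11}$$

$$\eta_{k+1}-\hat\eta_k=-\frac1L\Lambda Jg_{k+1}=(1-\alpha)W\Big(\nu_{k+1}-\frac{\epsilon^2}L\Gamma(\xi_{k+1})\Big)+r_{k+1},\tag{12}$$

*where $r_{k+1}=\mathcal O(\epsilon^3)$ and $r_{k+1}^\perp=\mathcal O(\epsilon^2/k)$.*

*Proof.* Retain in $f(x_k)$ only the first residual coordinate and coordinates $0,3$ of $Sx_k$. Since $1-s_k=\lambda_1+\lambda_2$,

$$f(x_k)\ge\tfrac12s_k^2+\epsilon^2(1-s_k)^2+\epsilon^2(1-s_k)\sigma(\xi_k)\ge\epsilon^2-2\epsilon^4+\epsilon^2(1-s_k)\sigma(\xi_k).$$

Insert this into $\mathcal E_k\le\mathcal E_1$ from Lemma 2.1(i). Using $z_1=x_1$ and $k^2\epsilon^4\le\epsilon$, we obtain

$$\frac2L\theta_{k-1}^2\epsilon^2(1-s_k)\sigma(\xi_k)+\|z_k-x^\circ\|^2\le\|x_1-x^\circ\|^2+\mathcal O(\epsilon)\le1.01.$$

By (4) and (9), the first term gives $\xi_k=\mathcal O((\epsilon k)^{-2})$. The second gives $\|x_k-x^\circ\|^2\le1.01$ by convexity, and hence $\|\xi_k\|\le2$.

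We next show that the projection never changes the blocks of $C_2$ and $D_2$. The entries of $x_k$ satisfy $\lambda_1^2+(1-\lambda_2)^2\le1.01$ and $\lambda_1+\lambda_2=1+\mathcal O(\epsilon)$. Thus $\lambda_2\ge0.28$, and likewise $\mu_2\ge0.28$. Since $Rx_k=\mathcal O(\epsilon)$ and $\|Ex_k\|\le4$, we also have $\|p_2+q_2\|\le0.13$.

Suppose inductively that $p_2=q_2$ in all earlier iterates. These variables have identical columns in $\mathcal A$, so they also agree in $T(\hat x_{k-1})$. Projection multiplies each by a nonnegative scalar, and therefore $\|p_2\|+\|q_2\|=\|p_2+q_2\|\le0.13$ in $x_k$. Both blocks are thus interior, $n_k$ vanishes on them, and again $p_2=q_2$. It follows that $n_k=J^T\Lambda\nu_k$.

Now apply $R$ and $\Lambda J\Pi$ to $\nabla f(x_k)=Ln_k+g_k$. By (7) and (8),

$$2\tilde u(x_k)=P(L\nu_k-\epsilon^2M^TSx_k)+Rg_k,\qquad\Lambda J\Pi g_k=(1-\alpha)W(\epsilon^2M^TSx_k-L\nu_k).$$

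Here $M^TSx_k=\Gamma(\xi_k)-s_k(h,0,0,H)$. By (7), both $Rg_k$ and $g_k-\Pi g_k$ are $\mathcal O(\epsilon^2\|\hat x_{k-1}-x_k\|)$.

With (9), the first identity gives (10) for $k\ge2$. For $k=1$, equation (10) follows from (5), because $Rx_1=0$ and $\nu_1=0$. The second identity gives the second equality in (12), with the stated errors. It also gives $\nu_k=\mathcal O(\|g_k\|+\epsilon^2)=\mathcal O(1/k)$. Finally, (11) and the first equality in (12) hold because $T$ is affine with linear part $Q/L$. $\square$

### 3.3 Identifying blocked residuals

The next lemma says that averaging can help only if the motion within the window is comparable to the distance from the apex.

**Lemma 3.2.** *Let $I$ be a set of positive indices containing $k$. If some convex combination of $\{v_i:i\in I\}$ is not blocked, then*

$$\|\xi_k\|=\mathcal O\Big(\max_{i,i'\in I}\|\xi_i-\xi_{i'}\|\Big).$$

*Proof.* Let $\pi_i$ be the weights. Let $x,\xi,\nu$ be the corresponding averages of $x_i,\xi_i,\nu_i$, and put $\sigma=\sigma(\xi)$. Since $b-\mathcal Ax$ is not blocked, (6) implies

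$$\|\tilde u(x)\|\le\epsilon^2|e^TSx|=\epsilon^2(\sigma+2+\mathcal O(\epsilon)).$$

The map $\Gamma$ is affine, so averaging (10) and using $\|P^{-1}\|=h/17$ gives

$$\|L\nu-\epsilon^2\Gamma(\xi)\|\le\frac{2h}{17}\epsilon^2(\sigma+3).$$

In particular, $\nu=\mathcal O(\epsilon^2)$. Taking the inner product with $\xi$, and using (4) and $2\sqrt2/17<1/6$, we find

$$L\xi^T\nu\ge\epsilon^2\Big(\sigma+\frac{\sigma^2}2-\frac{\sigma(\sigma+3)}6\Big)\ge\frac{\epsilon^2\sigma}2\ge\epsilon^2\|\xi\|.$$

On the other hand, complementarity gives $\xi^T\nu=\sum_i\pi_i(\xi-\xi_i)^T\nu_i$. Since $\nu_i\in\mathcal K$, we have $\sum_i\pi_i\|\nu_i\|\le\sqrt2\,e^T\nu=\mathcal O(\epsilon^2)$. Thus $\|\xi\|=\mathcal O(\max_i\|\xi-\xi_i\|)$, and the triangle inequality finishes the proof. $\square$

### 3.4 Keeping the iterates away from the apex

The coordinate $\xi_k[3]$ falls to zero, but it may bounce before staying there. The following scalar lemma bounds the duration of the bouncing.

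**Lemma 3.3.** *There is an absolute constant $K_0$ with the following property. Let $0.4\le\chi\le0.5$, $0<\omega\le\sqrt\chi$, and $\zeta_1\ge\omega^{-2}$. Suppose that, for $k\ge1$,*

$$\zeta_{k+1}=\hat\zeta_k-\chi\min\{\hat\zeta_k,1\}-\omega^2\max\{\hat\zeta_k-1,0\}+\rho_k,\qquad|\rho_k|\le10^{-6}.$$

*Then $\hat\zeta_k\le1$ for all $k\ge K_0\sqrt{\zeta_1}$.*

*Proof.* See Appendix B. $\square$

**Lemma 3.4.** *For $k\ge1$:*

(i) *$\xi_k[1]\ge\xi^*[1]/2$ if $k\le\tau_1/\epsilon$;*

(ii) *$\xi_k[3]\ge1/4$ if $k\le\tau_0/\epsilon$;*

(iii) *$\xi_k[3]=0$ if $k>\tau_1/\epsilon$.*

*Proof.* (i) Consider only coordinates $0,1,2$. Let $k\le\tau_1/\epsilon$, and suppose that $\nu_1,\dots,\nu_k$ vanish in these coordinates. Since $\|\xi_i\|\le2$, equation (12) bounds $\eta_i-\hat\eta_{i-1}$ there by $2h^2\epsilon^2$ for $2\le i\le k$. Sum twice, using $\beta_1=0$ and $\beta_i\le1$. This bounds $\hat\eta_k-\eta_1$ in these coordinates by

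$$2h^2\epsilon^2k^2\le\xi^*[1]/4.$$

They are therefore within $\xi^*[1]/2<0.03$ of the corresponding coordinates of $\xi^*$, and so they lie inside the circular cone. The next projection leaves the block of $C_1$ unchanged. Induction and (11) prove (i).

(ii) Apply the same argument to coordinate 3. Its initial value is $\frac12+\mathcal O(\epsilon)$, and its displacement is at most $2H^2\epsilon^2k^2\le1/8$.

(iii) Since $D_1$ is a point, $\xi_{k+1}[3]=\max\{\hat\eta_k[3],0\}$ and $\nu_{k+1}[3]=\max\{-\hat\eta_k[3],0\}$. Put

$$\zeta_k=1+\frac{L\eta_k[3]}{H\epsilon^2},\qquad\chi=\frac{1-\alpha}2,\qquad\omega^2=\frac{\chi\epsilon^2(H^2+1)}L.$$

Coordinate 3 of (12) is then the recursion of Lemma 3.3, with $\rho_k=\chi\xi_{k+1}[2]/H+\mathcal O(\epsilon)$. Thus $|\rho_k|\le2/H\le10^{-6}$. Beyond our range of indices, extend the recursion with $\rho_k=0$.

We have $\zeta_1=(1+\mathcal O(\epsilon))/(H\epsilon^2)$, so $\omega^2\zeta_1\ge1$. The lemma gives $\xi_{k+1}[3]=0$ for $k\ge K_0\sqrt{\zeta_1}$. By the choice of $H$, this threshold is at most $(1+\mathcal O(\epsilon))\tau_1/(2\epsilon)$. $\square$

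**Lemma 3.5.** *There is a constant $\tau_2>0$ such that*

$$\|\xi_k\|\ge\tau_2\min\{1,(\epsilon k)^{-2}\}\qquad\text{for }1\le k\le\tau_2\epsilon^{-4/3}.$$

*Proof.* For $k\le\tau_1/\epsilon$ this follows from Lemma 3.4(i). For larger $k$, write $\xi\wedge\eta=\xi[1]\eta[2]-\xi[2]\eta[1]$ and define the weighted angular momentum

$$\ell_k=\theta_{k-1}\theta_{k-2}^2\,(\eta_{k-1}\wedge\eta_k).$$

Then $\ell_1=0$. The identities $\eta_k\wedge\hat\eta_k=\beta_k\,\eta_{k-1}\wedge\eta_k$ and $\theta_k\theta_{k-1}^2\beta_k=\theta_{k-1}\theta_{k-2}^2$ give

$$\ell_{k+1}-\ell_k=\theta_k\theta_{k-1}^2\;\eta_k\wedge(\eta_{k+1}-\hat\eta_k).\tag{13}$$

By Lemma 2.1(iii), (11), and $\nu_{k+1}=\mathcal O(1/k)$,

$$\|\eta_k-\eta_{k-1}\|+\|\eta_k-\xi_{k+1}\|+\|\eta_k-\xi_k\|=\mathcal O(1/k).\tag{14}$$

Since $\eta_{k+1}-\hat\eta_k=\mathcal O(\|g_{k+1}\|)$, replacing the first factor $\eta_k$ in (13) by $\xi_{k+1}$ causes an error of $\mathcal O(k^2\|g_{k+1}\|)$.

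Now substitute the last expression in (12), noting that $W$ is the identity on coordinates $1,2$. There are three terms.

- Orthogonal vectors of $\mathcal K$ have parallel $\perp$-parts, so $\xi_{k+1}\wedge\nu_{k+1}=0$.
- The formula for $\Gamma$ gives $\xi\wedge\Gamma(\xi)=-\xi[1]\xi[3]$.
- Lemma 3.1 gives $\xi_{k+1}\wedge r_{k+1}=\mathcal O(k^{-3})$.

Consequently,

$$\ell_{k+1}-\ell_k=\frac{(1-\alpha)\epsilon^2}L\,\theta_k\theta_{k-1}^2\,\xi_{k+1}[1]\,\xi_{k+1}[3]+\mathcal O\big(1+k^2\|g_{k+1}\|\big).$$

By Lemma 3.4, the first term is always nonnegative. While $k+1\le\tau_0/\epsilon$, it is at least a positive constant times $\epsilon^2k^3$. For the errors, Lemma 2.1(iii) gives

$$\sum_{i<k}i^2\|g_{i+1}\|\le\Big(\sum_{i<k}i^2\Big)^{1/2}\Big(\sum_{i<k}i^2\|g_{i+1}\|^2\Big)^{1/2}=\mathcal O(k^{3/2}).$$

Hence there is a constant $\tau_3>0$ such that

$$\ell_k\ge2\tau_3\epsilon^{-2}-\mathcal O(k^{3/2})\qquad(k>\tau_1/\epsilon).$$

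If $\tau_2$ is small and $k\le\tau_2\epsilon^{-4/3}$, then $\ell_k\ge\tau_3\epsilon^{-2}$. On the other hand, (14) gives

$$\ell_k\le k^3\|\eta_k\|\|\eta_k-\eta_{k-1}\|=\mathcal O(k^2\|\xi_k\|+k).$$

Since $k=o(\epsilon^{-2})$, the result follows after decreasing $\tau_2$. $\square$

*Proof of Theorem 3.1.* Take $\tau\le\min\{\tau_2,1/2\}$, and let $\Delta$ be the diameter of $\{\xi_{k-m+1},\dots,\xi_k\}$.

If $k\le1/\epsilon$, then $m\le\sqrt{mk}\le\sqrt\tau/\epsilon$, and (9) gives $\Delta=\mathcal O(\sqrt\tau)$. If $k>1/\epsilon$, then $m\le\tau k\le k/2$, and (9) gives $\Delta=\mathcal O(m/k)=\mathcal O(\tau(\epsilon k)^{-2})$. The implied constants do not depend on $\tau$.

In both cases, Lemma 3.5 yields $\Delta=\mathcal O(\sqrt\tau\,\|\xi_k\|)$ and $\xi_k\ne0$. For small enough $\tau$, an unblocked combination would contradict Lemma 3.2. Remark 3.1 completes the proof. $\square$

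**Remark 3.2.** The average used in [5] is $\theta_k^{-2}\sum_{i=0}^k\theta_i(b-\mathcal A\hat x_i)$. We have

$$\sum_{i=0}^k\theta_i\hat x_i=x_0+\sum_{i=1}^k\theta_{i-1}x_i+(\theta_k-1)x_k,$$

and $w_0=0$. Its normal is therefore a positive multiple of a convex combination of $w_1,\dots,w_k$. By Theorem 3.1 it is blocked for $1\le k\le\sqrt\tau/\epsilon$, so the $\mathcal O(\delta^{-1})$ bound of [5] is sharp.

## 4 Delaying the permanent separator

A single late failure is easier to arrange. We let the iterates drift slowly toward the boundary of the cone and show that the collision spoils the residual.

**Theorem 4.1.** *There is a constant $\tau>0$ with the following property. For every sufficiently small $\epsilon>0$ and every $1\le m\le\epsilon^{-2/3}$, there are two ellipses in the plane with $\epsilon/2\le\delta\le2\epsilon$ for which $v_k^{(m)}$ is blocked at some $k\ge\tau/(m\epsilon^2)$.*

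*Proof.* Let $\gamma=\Omega m\epsilon^2$, where $\Omega$ is a large constant chosen below. Implied constants in this proof are independent of $\Omega$ and $m$, and $\epsilon$ is small in terms of $\Omega$. Note that $\gamma^2\le\Omega^2\epsilon^{8/3}=o(\epsilon^2)$.

By Remark 3.1 we may use two segments. With $x=(\lambda,p,\mu,q)\in\mathbb R^4$, define them by

$$u(x)=\big(Rx,\ \epsilon\lambda-\gamma^2p/\epsilon\big),\qquad Rx=p/2+q.$$

Then (1) holds, $\delta=\epsilon-\gamma^2/\epsilon$, and $(\pm1,\epsilon)\in\mathcal Z$. Also, $L=\frac54+\mathcal O(\epsilon^2)$ and $RQ=\mathcal O(\epsilon^2)$.

*The motion before the collision.* Let $x_k'=(\lambda_k,p_k,\mu_k,q_k)$ be the iterates obtained by omitting the projection. Let $K\ge2$ be the first index with $x_K'\notin\mathcal C$; we show below that it is finite. We have $x_k'=x_k$ for $k<K$, and hence $x_k'=\mathcal O(1)$ for $k\le K+1$. Put $r_k=p_k-q_k/2$. For $1\le k\le K$, the update gives

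$$\lambda_{k+1}-1=\tfrac15(\hat\lambda_k-1)+\mathcal O(\epsilon^2),\qquad Rx_{k+1}'=\mathcal O(\epsilon^2)R\hat x_k'+\mathcal O(\gamma^2),\qquad r_{k+1}=\hat r_k+\frac{\gamma^2}L(\hat\lambda_k+o(1)).$$

The first relation also holds for $\mu$. Initially $\lambda_1=\mu_1=1/L$ and $p_1=q_1=0$. Since $|\hat a_k|\le3\max\{|a_k|,|a_{k-1}|\}$ and $\beta_1=0$, induction yields, for $1\le k\le K+1$,

$$|\lambda_k-1|,\ |\mu_k-1|\le0.2\cdot0.6^{\lfloor(k-1)/2\rfloor}+\mathcal O(\epsilon^2),\qquad Rx_k'=\mathcal O(\gamma^2).\tag{15}$$

Thus $\gamma^2/4\le r_{k+1}-\hat r_k\le2\gamma^2$, and (2) gives

$$\gamma^2k/20\le r_{k+1}-r_k\le2\gamma^2k\qquad(1\le k\le K).\tag{16}$$

Moreover, $p_k=\frac45r_k+\mathcal O(\gamma^2)$ and $q_k=-p_k/2+\mathcal O(\gamma^2)$.

Before time $K$ we have $p_k\le\lambda_k\le1.21$, so (16) implies $K=\mathcal O(1/\gamma)$. It follows that $-o(1)\le p_k\le1.22$, $|q_k|\le0.62$, and $\lambda_k,\mu_k\ge0.79$ for $1\le k\le K+1$. The constraint violated at time $K$ must be $p\le\lambda$. Hence $p_K>0.79$, and (16) gives $K=\Theta(1/\gamma)$.

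By (15), $\lambda_k=1+\mathcal O(\epsilon^2)$ for $k=K-1,K,K+1$. For large $\Omega$, the difference $p_k-\lambda_k$ therefore increases by $\Theta(\gamma)$ in each of these two steps. Consequently,

$$\operatorname{dist}(x_K',\mathcal C)=\mathcal O(\gamma),\qquad\operatorname{dist}(x_{K+1}',\mathcal C)=\Theta(\gamma).\tag{17}$$

*The collision.* The actual iterates satisfy

$$x_K=x_K'+n_K,\qquad x_{K+1}=x_{K+1}'+(1+\beta_K)Qn_K/L+n_{K+1}.$$

By (17), both corrections are $\mathcal O(\gamma)$, so only the constraint $p\le\lambda$ is involved. Thus $n_i=a_i(1,-1,0,0)$ with $a_i\ge0$ for $i\le K+1$, and $a_i=0$ for $i<K$. Since $x_{K+1}\in\mathcal C$,

$$2\|n_K\|+\|n_{K+1}\|\ge\operatorname{dist}(x_{K+1}',\mathcal C).$$

Hence $a_k\ge\tau'\gamma$ for some $k\in\{K,K+1\}$ and an absolute constant $\tau'>0$. Using (15) and $RQ=\mathcal O(\epsilon^2)$, we get $-Rx_i=a_i/2+o(\epsilon^2)$ uniformly for $i\le K+1$.

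The weight of $v_k$ in $v_k^{(m)}$ is at least $1/m$. The normal vector of $v_k^{(m)}$ therefore has first coordinate at least $\tau'\Omega\epsilon^2/2-o(\epsilon^2)$. Its second coordinate has absolute value at most $5\epsilon$, because $\|x_i\|\le4$. If $\Omega\ge12/\tau'$, its inner products with $(1,\epsilon)$ and $(-1,\epsilon)$ have opposite signs. So $v_k^{(m)}$ is blocked, and $k=\Theta(1/\gamma)$. $\square$

*Proof of Theorem 2.1.* With a bounded number of ellipsoids, $\kappa=\mathcal O(1/\delta)$. The upper bounds follow from Theorem 2.2 and $N_{\rm first}\le N_{\rm perm}$.

For the lower bounds, take $\epsilon=2\delta$. Apply Theorem 3.1 with window length $\min\{m,k\}$. It shows that $v_k^{(m)}$ is blocked for all

$$1\le k\le\min\Big\{\tau\epsilon^{-4/3},\ \max\Big\{\frac{\sqrt\tau}\epsilon,\ \frac\tau{m\epsilon^2}\Big\}\Big\}.$$

This proves the bound for $N_{\rm first}$, and also the bound for $N_{\rm perm}$ when $m>\epsilon^{-2/3}$. Theorem 4.1 covers the remaining values of $m$. $\square$

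## 5 Conclusion

We determined how the time needed to read a separator from FISTA depends on the margin and on the length of the averaging window. The current residual first separates after $\Theta(\delta^{-4/3})$ iterations in the worst case, and it can fail as late as $\Theta(\delta^{-2})$. Averaging begins to improve the first of these rates at window length $\delta^{-2/3}$. Reaching the rate $\delta^{-1}$ requires a window of order $\delta^{-1}$.

The lower bounds concern FISTA with the zero start and the step size $1/\|\mathcal A\|^2$ used in [4, 5]. They are asymptotic, and we have not optimized their constants. Two questions remain. The first is the sharp dependence on the number of ellipsoids, since the bounds $\mathcal O((j+l)^{2/3}\delta^{-4/3})$ and $\mathcal O((j+l)^{1/2}\delta^{-2})$ cross when $j+l$ is of order $\delta^{-4}$. The second is whether the exponent $4/3$ is attained by a bounded number of points, where the cone is polyhedral and the rotational symmetry of Section 3 is unavailable.

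## References

[1] G. Bareilles and F. Iutzeler. On the interplay between acceleration and identification for the proximal gradient algorithm. arXiv:1909.08944, 2019.

[2] A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM Journal on Imaging Sciences*, 2(1):183–202, 2009.

[3] Y. Du. When a relaxed PEP is exact: the sharp queried-gradient rate of Nesterov's fast gradient method. arXiv:2608.26719, 2026.

[4] M. Hough and S. A. Vavasis. Data-dependent complexity of first-order methods for binary classification. arXiv:2512.03947, version of December 3, 2025.

[5] M. Hough and S. A. Vavasis. Ellipsoid separation in data-dependent time via infimal displacement vectors. arXiv:2610.33902, 2026.

[6] Z. Ji, N. Srebro, and M. Telgarsky. Fast margin maximization via dual acceleration. arXiv:2107.00595, 2021.

[7] T. Jiang, W. M. Moursi, and S. A. Vavasis. Range of the displacement operator of PDHG with applications to quadratic and conic programming. Preprint, 2023.

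[8] D. Kim and J. A. Fessler. Generalizing the optimized gradient method for smooth convex minimization. *SIAM Journal on Optimization*, 28(2):1920–1950, 2018.

[9] B. Li, B. Shi, and Y. Yuan. Proximal subgradient norm minimization of ISTA and FISTA. arXiv:2211.01610, 2022.

[10] R. D. C. Monteiro and B. F. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM Journal on Optimization*, 23(2):1092–1125, 2013.

[11] E. K. Ryu. Nesterov flow may travel infinitely long to converge to a minimizer. Preprint, 2026.

[12] P. K. Shivaswamy, C. Bhattacharyya, and A. J. Smola. Second order cone programming approaches for handling missing and uncertain data. *Journal of Machine Learning Research*, 7:1283–1314, 2006.

[13] N. Soheili and J. Peña. A smooth perceptron algorithm. *SIAM Journal on Optimization*, 22(2):728–737, 2012.

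[14] W. Su, S. Boyd, and E. J. Candès. A differential equation for modeling Nesterov's accelerated gradient method: theory and insights. *Journal of Machine Learning Research*, 17(153):1–43, 2016.

## A Details of Section 2

*Proof of Lemma 2.1.* Let $x\in\mathcal C$. Convexity and the exact quadratic expansion at $\hat x_k$ give

$$f(x_{k+1})-f(x)\le\nabla f(\hat x_k)^T(x_{k+1}-x)+\tfrac12\|\mathcal A(x_{k+1}-\hat x_k)\|^2.$$

We have $\nabla f(\hat x_k)=L(\hat x_k-x_{k+1}+n_{k+1})$ and $n_{k+1}^T(x_{k+1}-x)\le0$. Expanding the inner product and using $Q\succeq Q^2/L$, we obtain

$$f(x_{k+1})-f(x)\le\frac L2\big(\|\hat x_k-x\|^2-\|x_{k+1}-x\|^2\big)-\frac{\|g_{k+1}\|^2}{2L}.\tag{18}$$

(i) Take $x=(1-1/\theta_k)x_k+x^\circ/\theta_k$. Then $\theta_k(\hat x_k-x)=z_k-x^\circ$ and $\theta_k(x_{k+1}-x)=z_{k+1}-x^\circ$. Multiply (18) by $\theta_k^2$ and use convexity of $f$. The last assertion follows from $x_{k+1}=(1-1/\theta_k)x_k+z_{k+1}/\theta_k$.

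(ii) Take $x=x_k$ in (18) and use $\beta_1=0$ and $\beta_k\le1$.

(iii) On $\mathcal C$ we have $\|x\|^2\le2(\sum_i\lambda_i)^2+2(\sum_i\mu_i)^2\le2\|\mathcal Ax\|^2$. Thus a minimizer $\bar x$ exists. Since $\mathcal A\bar x$ is the projection of $b$ onto a convex cone, $\|\mathcal A\bar x\|\le\sqrt2$, and so $\|\bar x\|\le2$.

Apply (i) with $x^\circ=\bar x$, so that $0\le\mathcal E_k\le\mathcal E_0\le2L$. This gives the bound on the sum, together with $\|z_k-\bar x\|\le2$ and $\|x_k-\bar x\|\le2$. Finally, $\|x_{k+1}-x_k\|=\|z_{k+1}-x_k\|/\theta_k\le4/\theta_k$.

(iv) Since $x_k\in\mathcal C$, we can write $-w_k=(1-s_k)z_C-(1-t_k)z_D$, where $z_C$ and $z_D$ lie in the two convex hulls. Both have norm at most 2 by (1). Hence

$$\delta\le\|z_C-z_D\|\le\|w_k\|+2|s_k|+2|t_k|\le3\|v_k\|.\qquad\square$$

## B Details of Section 3

*Proof of Lemma 3.3.* Put $\rho=10^{-6}$. Let $\phi(0)=0$ and

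$$\phi'(\zeta)=\chi\min\{\zeta,1\}+\omega^2\max\{\zeta-1,0\}.$$

The function $\phi$ is convex and nonnegative, and its derivative is $\frac12$-Lipschitz. Hence $\sqrt{2\phi}$ is 1-Lipschitz, and $\zeta\mapsto\zeta-\phi'(\zeta)$ is increasing. Define

$$\Delta_1=0,\qquad\Delta_k=\zeta_k-\zeta_{k-1}\quad(k\ge2),\qquad V_k=\big(\Delta_k^2+2\phi(\zeta_k)\big)^{1/2}.$$

For $\zeta'=\hat\zeta_k-\phi'(\hat\zeta_k)$, smoothness and convexity give

$$\phi(\zeta')\le\phi(\zeta_k)+\beta_k\Delta_k\phi'(\hat\zeta_k)-\tfrac34\phi'(\hat\zeta_k)^2.$$

Thus $(\zeta'-\zeta_k)^2+2\phi(\zeta')\le V_k^2-\frac12\phi'(\hat\zeta_k)^2$. Including the perturbation,

$$V_{k+1}\le\big(V_k^2-\tfrac12\phi'(\hat\zeta_k)^2\big)^{1/2}+2\rho.\tag{19}$$

*Claim.* Suppose $V_k\le V$ and $V\ge0.1$. Put $Y=1+2\min\{V^2,V/\omega\}$ and $N=\lceil20\sqrt Y\rceil$. Then $V_i\le1.001V$ for $k\le i\le k+N$, and $V_i\le0.999V$ for some $i$ with $k<i\le k+N$.

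Since $Y\le102V^2$, we have $N\le213V$, and the first assertion follows from (19). It implies $\zeta_i\le Y$ in this range, because $2\phi(\zeta)\ge2\chi(\zeta-1)+\omega^2(\zeta-1)^2$ for $\zeta\ge1$.

Call step $i$ a *flight* if $\hat\zeta_i>1$, and a *contact* otherwise. For a flight with $k\le i<k+N$,

$$0<1-\chi-\rho\le\zeta_{i+1}\le Y,\qquad\Delta_{i+1}\le\beta_i\Delta_i-0.3.$$

Consider the points produced by a run of consecutive flights. The increments between them are first positive and then nonpositive.

- If $N_+$ increments are positive, they decrease by at least $0.3$ per step, so $0.15N_+(N_+-1)\le Y$.
- If $N_-$ increments are nonpositive, then (2) applied to $-\Delta_i$ gives $0.03N_-(N_--1)\le Y$.

The run therefore has at most $1+N_++N_-\le12\sqrt Y$ steps.

If a flight $i-1$ is followed by a contact $i$, then $\zeta_i\ge1-\chi-\rho$ and $\zeta_{i+1}\le1-\chi+\rho$. Hence $\hat\zeta_{i+1}\le1-\chi+3\rho<1$, so step $i+1$ is also a contact. It follows that there are two consecutive contacts $i,i+1$ among the steps $k,\dots,k+N-1$.

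Let $U=\max\{|\hat\zeta_i|,|\hat\zeta_{i+1}|\}$. If $U\le V/2$, then $|\zeta_{i+1}|,|\zeta_{i+2}|\le0.3V+\rho$, and

$$V_{i+2}\le|\Delta_{i+2}|+|\zeta_{i+2}|\le0.9V+3\rho\le0.999V.$$

If $U>V/2$, then $|\phi'|\ge0.2V$ at one of the two contacts. By (19), the next value of the sequence $(V_i)$ is at most $(1.001^2-0.02)^{1/2}V+2\rho\le0.999V$. This proves the claim.

Since $\omega^2\zeta_1\ge1$, we have $V_1^2\le\zeta_1+\omega^2\zeta_1^2\le2\omega^2\zeta_1^2$. Apply the claim successively with $V=0.999^r\sqrt2\,\omega\zeta_1$, for $r=0,1,\dots$, as long as this number is at least $0.1$. There are $\mathcal O(\log(10\zeta_1))$ rounds, and round $r$ takes $\mathcal O(1+\sqrt{0.999^r\zeta_1})$ steps. Thus $V_k\le0.1$ at some $k\le K_0\sqrt{\zeta_1}$, for an absolute constant $K_0$.

From then on, repeated use of the claim with $V=0.1$ gives $V_i\le0.2$ for all $i\ge k$. Therefore $|\zeta_i|\le1/3$ and $|\Delta_i|\le0.2$, which implies $\hat\zeta_i\le1$. $\square$
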